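# A direct proof of the duality theorem for utility based hedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Owen's theorem on optimal investment with a bounded claim and wealth of either sign. The hypotheses are the original ones: prices form a locally bounded semimartingale, the utility is strictly concave and continuously differentiable with the Inada conditions and reasonable asymptotic elasticity, and the problem is nontrivial. An elementary inequality shows that the utilities along any maximizing sequence of elementary strategies converge in $L^1$. The marginal utility of the limit then solves the dual problem. The proof needs no approximation of the utility function, no separation or minimax theorem in a function space, no finitely additive measures and no Komlós-type lemma.

## 1. Introduction and statement of results

This article concerns an investor who must pay a bounded claim at the terminal date, may end in debt, and trades so as to maximize expected utility. Owen [10] established existence and duality for this problem, extending the theorem of Schachermayer [14] for the case without a claim. We give a simpler proof of every assertion of Owen's theorem.

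The proof in [10] approximates the utility from below by utilities on half-lines. It solves each approximate problem by the theory of Cvitanić, Schachermayer and Wang [6], whose dual variables are finitely additive measures. It then passes to the limit in the optimizers, the value functions and their derivatives.

Later authors avoid this approximation and treat more general settings. Owen and Žitković [11] apply Lagrange duality between $L^\infty$ and its dual, and recover the strategy from closure and compactness theorems for attainable claims. Biagini and Černý [2, 3] use convex duality in Orlicz spaces. Rásonyi [12] works with the primal problem alone, using a Komlós-type theorem in Orlicz spaces. He does not treat the dual problem, and his results for the domain used below require a growth condition that excludes exponential utility.

Here the primal problem is solved first, by showing that maximizing sequences are Cauchy. One differentiation at the limit then gives the dual solution.

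Let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ satisfy the usual conditions, with $T<\infty$. Discounted prices are given by a locally bounded $\mathbb R^d$-valued semimartingale $S$. We write $\mathcal M^a(S)$ and $\mathcal M^e(S)$ for its absolutely continuous and its equivalent local martingale measures. A predictable $S$-integrable process $H$ is *admissible* if $H\cdot S$ is bounded below by a constant. The claim $B$ is a bounded $\mathcal F_T$-measurable random variable.

The utility $U:\mathbb R\to\mathbb R$ is strictly concave and continuously differentiable, with

$$U'(-\infty)=\infty,\qquad U'(\infty)=0. \tag{1}$$

It has *reasonable asymptotic elasticity* [9, 14] if

$$AE_{-\infty}(U):=\liminf_{x\to-\infty}\frac{xU'(x)}{U(x)}>1,\qquad AE_{+\infty}(U):=\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1. \tag{2}$$

Its conjugate is $V(y)=\sup_x[U(x)-xy]$ for $y\ge0$. Thus $V\ge U(0)$, $V(0)=U(\infty)$ and $-V'=(U')^{-1}$, with $V'(0)=-\infty$. We regard $U$ as a homeomorphism of $(-\infty,\infty]$ onto $(-\infty,U(\infty)]$, and we set $0\cdot\infty=0$.

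Let $\mathcal F^b_U(x)$ consist of the real $\mathcal F_T$-measurable $F$ such that $U(F)\in L^1(P)$ and $F\le x+(H\cdot S)_T-B$ for some admissible $H$. Let $\mathcal X_U(x)$ consist of the $(-\infty,\infty]$-valued $\mathcal F_T$-measurable $X$ such that $U(x+X-B)$ lies in the $L^1(P)$-closure of $\{U(F):F\in\mathcal F^b_U(x)\}$. The primal and dual problems are

$$u(x)=\sup_{X\in\mathcal X_U(x)}E[U(x+X-B)],\qquad x\in\mathbb R, \tag{3}$$

$$v(y)=\inf_{Q\in\mathcal M^a(S)}E\Big[V\Big(y\frac{dQ}{dP}\Big)-y\frac{dQ}{dP}B\Big],\qquad y>0. \tag{4}$$

The nontriviality assumption is

$$u(x_0)<U(\infty)\quad\text{for some }x_0\in\mathbb R. \tag{5}$$

**THEOREM 1.1** (Owen [10]). *In the setting above, suppose that (1), (2) and (5) hold.*

*(i) The functions $u$ on $\mathbb R$ and $v$ on $(0,\infty)$ are finite, continuously differentiable and conjugate to each other. The function $u$ is strictly concave and has reasonable asymptotic elasticity, $v$ is strictly convex, and*
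$$u'(-\infty)=\infty,\quad u'(\infty)=0,\quad v'(0)=-\infty,\quad v'(\infty)=\infty.$$

*(ii) For each $y>0$, problem (4) has exactly one minimizer $Q_y$. It depends continuously on $y$ in the variation norm.*

*(iii) For each $x\in\mathbb R$, problem (3) has exactly one maximizer $\hat X(x)$. With $y=u'(x)$,*
$$x+\hat X(x)-B=-V'\Big(y\frac{dQ_y}{dP}\Big).$$

*(iv) For all $x\in\mathbb R$ and $y>0$,*
$$v'(y)=E_{Q_y}\Big[V'\Big(y\frac{dQ_y}{dP}\Big)-B\Big],\qquad u'(x)=E\big[U'(x+\hat X(x)-B)\big],$$
$$xu'(x)=E\big[(x+\hat X(x))\,U'(x+\hat X(x)-B)\big].$$

*(v) If $y=u'(x)$ and $Q_y\in\mathcal M^e(S)$, then $\hat X(x)=(\hat H\cdot S)_T$ for a predictable $S$-integrable $\hat H$ such that $\hat H\cdot S$ is a uniformly integrable $Q_y$-martingale.*

**REMARKS 1.2.** (i) No result from the literature on utility maximization is used. Parts (i)–(iv) need only basic integration theory, concave functions of one variable and the standard facts in Remarks 2.1. Part (v) also needs a special case of a theorem of Yor [15], which we prove as Lemma 3.3. The standing assumption $\mathcal M^e(S)\neq\emptyset$ of [10] is not needed.

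(ii) Several ingredients are borrowed. Comparing two near-optimizers with their midpoint is the classical proof of the projection theorem in Hilbert space. Csiszár [5] used it for relative entropy, and [10, 14] use it to obtain convergence in probability of dual variables. Working with a vector space of elementary strategies follows [2], where the optimal utility is also approximated in $L^1$ by such strategies. The construction of martingale measures from marginal utility appears, for example, in Rogers [13].

(iii) Inequality (7) below, with $a=0$, is a known reformulation of (2); compare [14, Section 4] and [4, (4.5)]. Midpoint inequalities are also familiar from the geometry of Orlicz spaces; see, for example, [7]. The step we have not found elsewhere is the use of (8) to make every maximizing sequence uniformly integrable, before any dual object is available.

## 2. Approximating the optimal wealth by elementary trading

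All processes are taken to be constant after $T$. Fix stopping times $\tau_k\uparrow\infty$ such that each $S^{\tau_k}$ is bounded. Let $\mathcal K$ be the vector space spanned by the gains

$$1_\Lambda\,(S^i_{t\wedge\tau_k}-S^i_{s\wedge\tau_k}),\qquad 0\le s\le t\le T,\quad \Lambda\in\mathcal F_s,\quad 1\le i\le d,\quad k\ge1.$$

Each $f\in\mathcal K$ equals $(H\cdot S)_T$ for a predictable $H$ such that both $H$ and $H\cdot S$ are bounded.

**REMARKS 2.1.** (i) A probability $Q\ll P$ lies in $\mathcal M^a(S)$ if and only if $E_Q[f]=0$ for all $f\in\mathcal K$. Indeed, this condition says that every $S^{\tau_k}$ is a $Q$-martingale.

(ii) If $H$ is admissible and $Q\in\mathcal M^a(S)$, then $E_Q[(H\cdot S)_T]\le0$. Indeed, stochastic integrals are preserved on passing to $Q\ll P$. An integral with respect to a local martingale is a local martingale if it is bounded below [1], and is then a supermartingale by Fatou's lemma.

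Put $\mathcal W(x)=x-B+\mathcal K$. This is a set of bounded random variables contained in $\mathcal F^b_U(x)$. Define

$$\bar u(x)=\sup_{W\in\mathcal W(x)}E[U(W)]. \tag{6}$$

The function $\bar u$ is concave, and $-\infty<\bar u\le u$. It is finite at $x_0$ by (5), hence finite and continuous on $\mathbb R$.

We measure the concavity of $U$ by the midpoint gap

$$\Delta(a,b)=2U\Big(\frac{a+b}2\Big)-U(a)-U(b)\ge0.$$

For $U(x)=-e^{-x}$ this is $(e^{-a/2}-e^{-b/2})^2$, and Lemma 2.3 below reduces to the completeness of $L^2$. The next lemma supplies what is needed for general $U$. It is the only place where (2) enters.

Fix $\varepsilon\in(0,1)$ with $AE_{-\infty}(U)>1+\varepsilon$ and $AE_{+\infty}(U)<1-\varepsilon$.

**LEMMA 2.2.** *For each $r\ge0$ there is a constant $C$ such that, for $|a|\le r$ and all $w,b\in\mathbb R$,*

$$(w-a)U'(w)\le U(w)-\varepsilon|U(w)|+C, \tag{7}$$

$$\varepsilon|U(b)|\le 3\Delta(a,b)+C. \tag{8}$$

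It is essential that only the additive constant depends on $r$.

PROOF. For large $R$, the condition $|U(w)|>R$ forces $|w|$ to be large and $U(w)$ to have the sign of $w$. Also, $(w-a)/w\to1$ as $|w|\to\infty$, uniformly in $|a|\le r$. We may therefore fix $R$ so that, whenever $|U(w)|>R$, the ratio $(w-a)U'(w)/U(w)$ is at least $1+\varepsilon$ if $w<0$ and at most $1-\varepsilon$ if $w>0$. In both cases (7) holds with $C=0$.

If $|U(w)|\le R$, the tangent inequality $(w-a)U'(w)\le U(w)-U(a)$ gives (7) with $C=R+\max_{|a|\le r}|U(a)|$.

For (8), take $w=(a+b)/2$, so that $b-w=w-a$. By concavity and (7),

$$U(b)\le U(w)+(w-a)U'(w)\le 2U(w)-\varepsilon|U(w)|+C.$$

That is, $\varepsilon|U(w)|\le\Delta(a,b)+U(a)+C$. Since $U(b)=2U(w)-U(a)-\Delta(a,b)$, we obtain

$$\varepsilon|U(b)|\le3\Delta(a,b)+3|U(a)|+2C.$$

Enlarging $C$ gives (8). □

**LEMMA 2.3.** *For each $x\in\mathbb R$ there is a $(-\infty,\infty]$-valued $\mathcal F_T$-measurable $\hat W(x)$ with the following property. If $x_n\to x$, $W_n\in\mathcal W(x_n)$ and $E[U(W_n)]\to\bar u(x)$, then*

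$$U(W_n)\to U(\hat W(x))\quad\text{in }L^1(P).$$

*Moreover, $E[U(\hat W(x))]=\bar u(x)$, and the map $x\mapsto U(\hat W(x))$ is continuous in $L^1(P)$.*

PROOF. Take such a sequence. Since $(W_m+W_n)/2\in\mathcal W((x_m+x_n)/2)$ and $\bar u$ is continuous,

$$E[\Delta(W_m,W_n)]\le2\bar u\Big(\frac{x_m+x_n}2\Big)-E[U(W_m)]-E[U(W_n)]\longrightarrow0 \tag{9}$$

as $m,n\to\infty$.

We first show that $(U(W_n))$ is uniformly integrable. Given $\delta>0$, fix $m$ with $E[\Delta(W_m,W_n)]\le\delta$ for all $n\ge m$. Inequality (8), with $r=\|W_m\|_\infty$, yields a constant $C$ such that

$$E\big[(\varepsilon|U(W_n)|-C)^+\big]\le3\delta,\qquad n\ge m.$$

The finitely many earlier terms are bounded, so this holds for all $n$ after enlarging $C$. As $\delta$ is arbitrary, uniform integrability follows.

Next we show that $(U(W_n))$ is Cauchy in probability. For $R,\eta>0$, the set

$$\{(a,b)\in(-\infty,\infty]^2:\ |U(a)|\le R,\ |U(b)|\le R,\ |U(a)-U(b)|\ge\eta\}$$

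is compact. On it, $\Delta$ is continuous and strictly positive, by strict concavity and because $\Delta(a,\infty)=U(\infty)-U(a)$ when $U(\infty)<\infty$. Hence $\Delta\ge\gamma$ on this set for some $\gamma>0$, and

$$P\big[|U(W_m)-U(W_n)|\ge\eta\big]\le\frac1\gamma E[\Delta(W_m,W_n)]+\frac2R\sup_jE|U(W_j)|.$$

Let $m,n\to\infty$ and then $R\to\infty$ to obtain the claim.

Thus $U(W_n)$ converges in $L^1(P)$. The limit is at most $U(\infty)$, so it has the form $U(\hat W(x))$, and its mean is $\bar u(x)$. Interlacing two sequences shows that it does not depend on the sequence chosen.

Finally, given $x_n\to x$, choose $W_n\in\mathcal W(x_n)$ with $E|U(W_n)-U(\hat W(x_n))|\le1/n$. Then $E[U(W_n)]\to\bar u(x)$. So $U(W_n)$, and with it $U(\hat W(x_n))$, tends to $U(\hat W(x))$ in $L^1(P)$. □

## 3. Proofs

Parts (i)–(iv) of the theorem follow from the first-order condition at $\hat W(x)$, which is Lemma 3.1, and the usual weak duality inequality, which is Lemma 3.2. Part (v) is treated last.

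**LEMMA 3.1.** *Let $y$ be a supergradient of $\bar u$ at $x$, and put $W=\hat W(x)$ and $Y=U'(W)$. Then $y=E[Y]>0$, and $Y/y$ is the density of a measure in $\mathcal M^a(S)$. Moreover, $YW\in L^1(P)$ and $E[Y(W+B)]\ge xy$.*

**LEMMA 3.2.** *Let $X\in\mathcal X_U(x)$, $Q\in\mathcal M^a(S)$, $y>0$ and $Z=y\,dQ/dP$. Then*

$$E[U(x+X-B)]\le E[V(Z)-ZB]+xy.$$

*If equality holds, then $Z=U'(x+X-B)$ a.s.*

PROOF OF LEMMA 3.1. By Lemma 2.3 we can choose $W_n\in\mathcal W(x)$ with $U(W_n)\to U(W)$ in $L^1(P)$ and a.s. Then $W_n\to W$ a.s.

Let $h\in\mathbb R$, $f\in\mathcal K$ and $t\in(0,1)$, and put $G=x+h-B+f$. Then $(1-t)W_n+tG$ belongs to $\mathcal W(x+th)$. Its utility is bounded below by $(1-t)U(W_n)+tU(G)$, which converges in $L^1(P)$. Fatou's lemma therefore gives

$$E\big[U((1-t)W+tG)\big]\le\bar u(x+th)\le E[U(W)]+thy. \tag{10}$$

The quotients $[U((1-t)W+tG)-U(W)]/t$ are bounded below by the integrable variable $U(G)-U(W)$. As $t\downarrow0$ they tend to $Y(G-W)$; on $\{W=\infty\}$ both the quotients and this limit are zero. A second application of Fatou's lemma shows that $Y(G-W)$ is integrable, with

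$$E[Y(G-W)]\le hy.$$

Comparing two values of $h$ shows that $Y\in L^1(P)$. Since $G$ is bounded, $YW\in L^1(P)$ as well. We may now rearrange:

$$h\,(E[Y]-y)+E[Yf]\le E[Y(W+B-x)]\qquad\text{for all }(h,f)\in\mathbb R\times\mathcal K.$$

A linear functional that is bounded above vanishes. Hence $E[Y]=y$, $E[Yf]=0$ for all $f\in\mathcal K$, and $E[Y(W+B)]\ge xy$.

If $y=0$, then $W=\infty$ a.s. In that case (10), with $th=x_0-x$, gives $U(\infty)\le\bar u(x_0)\le u(x_0)$, contrary to (5). So $y>0$, and Remark 2.1(i) completes the proof. □

PROOF OF LEMMA 3.2. We may assume that $V(Z)\in L^1(P)$. Put $\Gamma(F)=V(Z)+ZF-U(F)\ge0$. For $F\in\mathcal F^b_U(x)$, Remark 2.1(ii) gives

$$0\le E[\Gamma(F)]\le E[V(Z)-ZB]+xy-E[U(F)]. \tag{11}$$

Now let $F=x+X-B$, and choose $F_n\in\mathcal F^b_U(x)$ with $U(F_n)\to U(F)$ in $L^1(P)$ and a.s. Then $F_n\to F$ and $\Gamma(F_n)\to\Gamma(F)$ a.s. By Fatou's lemma, (11) holds for this $F$ too, which proves the inequality.

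In the case of equality, $\Gamma(F)=0$ a.s. Where $F$ is finite, it therefore maximizes $w\mapsto U(w)-Zw$, so $Z=U'(F)$. Where $F=\infty$, finiteness of $\Gamma(F)$ forces $Z=0=U'(F)$. □

PROOF OF THEOREM 1.1(i)–(iv). *Existence and uniqueness.* Fix $x$, and take $y$, $W$, $Y$ as in Lemma 3.1. Since $V(Y)=U(W)-YW$, the two lemmas give

$$
\begin{aligned}
\bar u(x)\le u(x)\le v(y)+xy&\le E[V(Y)-YB]+xy\\
&=\bar u(x)-E[Y(W+B)]+xy\le\bar u(x).
\end{aligned}
$$

Equality holds throughout, and in particular $u=\bar u$. The only supergradient of $u$ at $x$ is $E[Y]$. So the concave function $u$ is differentiable, and hence continuously differentiable. We have shown that

$$u'(x)=y=E[Y]>0,\qquad E[Y(W+B)]=xy,\qquad u(x)=v(y)+xy. \tag{12}$$

Define $\hat X(x)=W+B-x$ and $dQ_y/dP=Y/y$. By Lemma 2.3, $\hat X(x)$ belongs to $\mathcal X_U(x)$ and attains (3). By the chain of equalities, $Q_y$ attains (4).

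Any maximizer of (3), paired with $Q_y$, gives equality in Lemma 3.2. So does any minimizer of (4), paired with $\hat X(x)$. As $U'$ is injective on $(-\infty,\infty]$, both optimizers are unique. Since $W=-V'(Y)$, this proves (iii). The last two formulae of (iv) are contained in (12).

*Properties of $u$.* By uniqueness in (4), the number $y=u'(x)$ determines $Y$. It therefore determines $W$, and then $x$ by (12). Thus $u'$ is injective, and $u$ is strictly concave.

Apply (7) with $a=-B$ and $w=W$. The inequality remains valid on $\{W=\infty\}$, where its left side is zero, because $(w-a)U'(w)>0$ for all large finite $w$. Taking expectations and using (12), we find

$$xu'(x)\le u(x)-\varepsilon|u(x)|+C,\qquad x\in\mathbb R, \tag{13}$$

with $C$ independent of $x$.

Since $u$ is concave and strictly increasing, $u(-\infty)=-\infty$. So (13) gives $AE_{-\infty}(u)\ge1+\varepsilon$. If $u(\infty)=\infty$, it also gives $AE_{+\infty}(u)\le1-\varepsilon$.

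If $u(\infty)<\infty$, then $0<xu'(x)\le2(u(x)-u(x/2))\to0$ as $x\to\infty$. The ratio $xu'(x)/u(x)$ then tends to zero if $u(\infty)>0$, and is negative for $x>0$ otherwise. In every case $u$ has reasonable asymptotic elasticity.

If $u'$ had a limit in $(0,\infty)$ at either end of the line, then $xu'(x)/u(x)$ would tend to $1$ there. Therefore $u'(-\infty)=\infty$ and $u'(\infty)=0$. Thus $u'$ is a decreasing homeomorphism of $\mathbb R$ onto $(0,\infty)$. In particular, $Q_y$ exists and is unique for every $y>0$.

*Properties of $v$.* For $y>0$ put $x(y)=(u')^{-1}(y)$. By (12) and Lemma 3.2,

$$v(y)=u(x(y))-x(y)y=\max_{x\in\mathbb R}[u(x)-xy],\qquad u(x)=\min_{y>0}[v(y)+xy].$$

So $v$ is finite, convex and conjugate to $u$. It has the subgradient $-x(y)$ at $y$, which is continuous and increases strictly from $-\infty$ to $\infty$. Hence $v'(y)=-x(y)$, and the rest of (i) follows. By (12),

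$$v'(y)=-E_{Q_y}[W+B]=E_{Q_y}[V'(Y)-B],$$

which completes (iv).

*Continuity of $Q_y$.* By Lemma 2.3, the density $dQ_y/dP=U'(\hat W(x(y)))/y$ is continuous in probability as a function of $y$. All these densities have mean one, so Scheffé's lemma gives continuity in $L^1(P)$. This completes (ii). □

The last lemma does not involve utility. It is a special case of Yor's closure theorem [15], in vector form.

**LEMMA 3.3.** *Let $Q\in\mathcal M^e(S)$, and let $f_n\in\mathcal K$ converge to $X$ in $L^1(Q)$. Then the martingale $M_t=E_Q[X\mid\mathcal F_t]$ equals $H\cdot S$ for some predictable $S$-integrable $H$.*

PROOF OF THEOREM 1.1(v). Keep the notation of (12), and let $W_n=x-B+f_n$ be a maximizing sequence for (6). Concavity gives

$$Y(W_n-W)\ge U(W_n)-U(W).$$

The left side has mean zero, by (12) and $E[Yf_n]=0$. Hence, by Lemma 2.3,

$$y\,E_{Q_y}|f_n-\hat X(x)|=2E\big[(Y(W_n-W))^-\big]\le2E|U(W_n)-U(W)|\longrightarrow0.$$

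Now apply Lemma 3.3 with $Q=Q_y$ and $X=\hat X(x)$. □

For completeness we derive Lemma 3.3 from three textbook facts about local martingales; see [8].

- Davis's inequality: if $L_0=0$, then $E\sup_t|L_t|$ and $E([L]_T^{1/2})$ are comparable up to universal constants.
- The Kunita–Watanabe inequality: $\int_0^T|d[L,L']|\le[L]_T^{1/2}[L']_T^{1/2}$.
- If $S$ is a local martingale, $H$ is predictable and $(\int H^\top d[S]\,H)^{1/2}$ is locally integrable, then $H$ is $S$-integrable. The integral is a local martingale with quadratic variation $\int H^\top d[S]\,H$.

PROOF OF LEMMA 3.3. We work under $Q$, which has the same stochastic integrals as $P$. Write $f_n=(H^n\cdot S)_T$, with $H^n$ bounded and $H^n\cdot S$ a bounded martingale. Passing to a subsequence, assume that $E_Q|f_n-X|\le4^{-n}$. The martingale

$$N_t=E_Q\Big[\sum_n2^n|f_n-X|\ \Big|\ \mathcal F_t\Big]$$

then satisfies $|H^n\cdot S-M|\le2^{-n}N$.

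Let $\sigma_k=\tau_k\wedge\inf\{t:N_t+\sum_i[S^i]_t>k\}$, so that $\sigma_k\uparrow\infty$. The variable $\sup_{t\le\sigma_k}N_t\le k+N_{\sigma_k}$ is integrable. Each $[S^i]_{\sigma_k}$ is bounded, because $S^{\tau_k}$ has bounded jumps. By Davis's inequality,

$$E_Q\big([(H^m-H^n)\cdot S]_{\sigma_k}^{1/2}\big)\le C_k2^{-n},\qquad m\ge n. \tag{14}$$

Write $d\langle S^i,S^j\rangle=c^{ij}\,dA$, where $A=\sum_i\langle S^i\rangle$ and $c$ is a predictable process of positive semidefinite matrices. Projecting $H^n$ orthogonally onto the range of $c$ does not change $H^n\cdot S$. We may thus assume that $H^n$ lies in this range, on which $c$ is invertible.

Put $D^n=H^{n+1}-H^n$ and, for fixed $i$, $\theta=\operatorname{sign}((cD^n)^i)$. The Kunita–Watanabe inequality and (14) give

$$E_Q\int_0^{\sigma_k}|(cD^n)^i|\,dA=E_Q\int_0^{\sigma_k}\theta\,d[D^n\cdot S,S^i]\le C_k'2^{-n}.$$

Summing over $n$ shows that $cH^n$, and hence $H^n$, converges outside a predictable $dQ\,dA$-null set. Being predictable, this set is also null for each $dQ\,d[S^i]$. Let $H=\lim H^n$ where the limit exists, and $H=0$ elsewhere. Letting $m\to\infty$ in (14), Fatou's lemma gives

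$$E_Q\Big[\Big(\int_0^{\sigma_k}(H-H^n)^\top d[S]\,(H-H^n)\Big)^{1/2}\Big]\le C_k2^{-n}.$$

So $H$ is $S$-integrable. By Davis's inequality, $H^n\cdot S\to H\cdot S$ in probability, uniformly on each $[0,\sigma_k]$. Since also $H^n\cdot S\to M$, we conclude that $M=H\cdot S$. □

## References

[1] Ansel, J.-P. and Stricker, C. (1994). Couverture des actifs contingents et prix maximum. *Ann. Inst. H. Poincaré Probab. Statist.* **30** 303–315.

[2] Biagini, S. and Černý, A. (2011). Admissible strategies in semimartingale portfolio selection. *SIAM J. Control Optim.* **49** 42–72.

[3] Biagini, S. and Černý, A. (2020). Convex duality and Orlicz spaces in expected utility maximization. *Math. Finance* **30** 85–127.

[4] Černý, A. and Ruf, J. (2026). On integrability of local utility maximizing strategies. Preprint, arXiv:2610.17915.

[5] Csiszár, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **3** 146–158.

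[6] Cvitanić, J., Schachermayer, W. and Wang, H. (2001). Utility maximization in incomplete markets with random endowment. *Finance Stoch.* **5** 259–272.

[7] Hudzik, H. (1985). Convexity in Musielak–Orlicz spaces. *Hokkaido Math. J.* **14** 85–96.

[8] Jacod, J. (1979). *Calcul Stochastique et Problèmes de Martingales. Lecture Notes in Math.* **714**. Springer, Berlin.

[9] Kramkov, D. and Schachermayer, W. (1999). The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Ann. Appl. Probab.* **9** 904–950.

[10] Owen, M. P. (2002). Utility based optimal hedging in incomplete markets. *Ann. Appl. Probab.* **12** 691–709.

[11] Owen, M. P. and Žitković, G. (2009). Optimal investment with an unbounded random endowment and utility-based pricing. *Math. Finance* **19** 129–159.

[12] Rásonyi, M. (2018). On utility maximization without passing by the dual problem. *Stochastics* **90** 955–971.

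[13] Rogers, L. C. G. (1994). Equivalent martingale measures and no-arbitrage. *Stochastics Stochastics Rep.* **51** 41–49.

[14] Schachermayer, W. (2001). Optimal investment in incomplete markets when wealth may become negative. *Ann. Appl. Probab.* **11** 694–734.

[15] Yor, M. (1978). Sous-espaces denses dans $L^1$ ou $H^1$ et représentation des martingales. *Séminaire de Probabilités XII. Lecture Notes in Math.* **649** 265–309. Springer, Berlin.
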